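# Tight Approximation Schemes for the Jaccard Median and Jaccard $k$-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jaccard median of $m$ sets over $l$ labels minimizes the average Jaccard distance to them. Chierichetti, Kumar, Pandey and Vassilvitskii (2010) approximated it within a factor $1+\varepsilon$ in time $(ml)^{\mathrm{poly}(1/\varepsilon)}$, and left open the complexity of the corresponding $k$-median problem. We determine the exponential complexity of both problems, the second up to a logarithmic factor in the exponent. For the median, we give a deterministic scheme with running time $2^{O(1/\varepsilon)}\mathrm{poly}(m,l)$. For $k$-median, we give a randomized scheme with running time $\tilde O(mkl)+2^{O(k\varepsilon^{-2}\log(k/\varepsilon))}\tilde O(l)$. Both extend to nonnegative vectors. Under Gap-ETH, we prove lower bounds of $2^{\Omega(1/\varepsilon)}$ for the median and $2^{\Omega(k/\varepsilon^2)}$ for every $k\ge2$. The algorithms build on the reduction of linear-fractional metrics to label-wise cost-sensitive problems used in multi-label learning.

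## 1 Introduction

The Jaccard distance is a standard way to compare documents, segmentations and sets of tags. Summarizing a collection by one set leads to the Jaccard median problem, studied since Späth (1981). Summarizing it by $k$ sets leads to Jaccard $k$-median. In multi-label learning, the Bayes prediction for the instance-wise Jaccard loss is the median of the conditional label distribution.

Even one center is hard to find, since the objective is a sum of $m$ ratios over $2^l$ candidates. Chierichetti et al. (2010) gave a polynomial-time approximation scheme and showed that no fully polynomial scheme exists unless P = NP. The degree of their polynomial grows with $1/\varepsilon$, and they left the complexity for $k>1$ open. Coresets can now reduce the number of inputs (Jiang et al., 2024; Carmel and Krauthgamer, 2025), but the centers must still be found. To our knowledge, the correct dependence on $\varepsilon$ was not known for any $k$.

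Our starting point is the method of Mohri and Zhong (2026) for optimizing a single ratio, such as the micro-averaged Jaccard index. They replace the ratio by $\lambda\cdot\text{denominator}-\text{numerator}$, observe that this cost decomposes over the labels, and search over the scalar $\lambda$. A median needs one multiplier for each input. We show that only $2^{O(1/\varepsilon)}\mathrm{poly}(m)$ multiplier vectors need to be tried.

**Contributions.**

1. In Section 3, we rewrite the median as a cost-sensitive problem whose error is quadratic in the error of the multipliers.
2. In Section 4, we solve that problem by sorting and give two ways to shrink the search over multipliers.
3. In Section 5, we obtain approximation schemes with exponents $O(1/\varepsilon)$ for the median and $O(k\varepsilon^{-2}\log(k/\varepsilon))$ for $k$-median.
4. In Section 6, we show under Gap-ETH that the first exponent is optimal, and that the second is optimal up to its logarithmic factor for all $k\ge2$.

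Appendix A discusses earlier work. Proofs are in Appendices B–E.

**Novelty of the Techniques.** The sign test that locates a single multiplier does not extend to a sum of ratios. We use instead an exact identity that holds once the size of the center is fixed. After a change of variable, the multipliers of good centers lie in an ellipsoid whose size scales with the optimal cost. One argument therefore gives a multiplicative guarantee whether that cost is small or large. The lower bounds encode Max-Cut in the fluctuations of a sum of weakly correlated variables. One center detects their variance, while two centers detect their absolute value. This accounts for the two different exponents.

## 2 Preliminaries

The inputs are nonzero vectors $Y_1,\dots,Y_m\in\mathbb R_+^l$, possibly repeated, with weights $p_j>0$ summing to one. The Jaccard similarity and distance are
$$J(x,y)=\frac{\sum_i\min(x_i,y_i)}{\sum_i\max(x_i,y_i)},\qquad d=1-J.$$
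In the *set version*, inputs and centers lie in $\{0,1\}^l$. In the *vector version*, they lie in $\mathbb R_+^l$. Our results hold for both. Throughout, $\varepsilon\in(0,1/2]$, running times count arithmetic operations, and $\tilde O$ hides logarithmic factors.

**Cells.** Let $\Omega$ be the disjoint union of the $l$ intervals $[0,\max_jY_{j,i})$, with Lebesgue measure $|\cdot|$ and $L^2$ inner product $\langle\cdot,\cdot\rangle$. Identify a vector $x$ with the union of the initial segments $[0,x_i)$. Truncating a center to $\Omega$ does not increase its distance to any input. Then $J(A,B)=|A\cap B|/|A\cup B|$, and we use this formula for all measurable subsets of $\Omega$.

A subset is *admissible* if it represents a center of the version at hand. Cutting the intervals at the input values gives at most $ml$ *cells*, and every input is a union of cells. In the set version, the cells are the labels.

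**Coresets.** Draw independent uniform points of $\Omega$, and let $h(A)$ be the index of the first one in $A$, with $h(A)=0$ for null sets. Then $\mathbb P[h(A)=h(B)]=J(A,B)$ (Broder, 1997). Hence $d$ satisfies the triangle inequality. Moreover, the random basis vector $\psi(A)=e_{h(A)}$ is a Hilbert space embedding with $\langle\psi(A),\psi(B)\rangle=J(A,B)$ and $\|\psi(A)-\psi(B)\|^2=2d(A,B)$. The following result therefore applies.

**Theorem 1** (Jiang, Krauthgamer, Lou and Zhang, 2024). *Given $m$ weighted points of a Hilbert space, one can compute a reweighted subset of size $\mathrm{poly}(k/\varepsilon)$ using $\tilde O(mk)$ operations and inner products. With probability at least $2/3$, it preserves within a factor $1\pm\varepsilon$ the weighted sum of squared distances to the nearest center, for every choice of $k$ centers in the space.*

**Gap-ETH.** This hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that randomized algorithms need time $2^{\Omega(n)}$ to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

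For a graph $G=([N],E)$, define
$$b(x)=-\sum_{ij\in E}x_ix_j,\qquad b^*(G)=\max_{x\in\{\pm1\}^N}b(x)=2\,\mathrm{maxcut}(G)-|E|.$$
The standard gap-preserving reductions to bounded-degree Max-Cut have linear size (Papadimitriou and Yannakakis, 1991; Alimonti and Kann, 2000). Gap-ETH thus implies the following statement, which is all we use.

> **(GC)** There are constants $\Delta\ge2$, $\rho\in(0,1]$ and $c_0>0$ such that no randomized algorithm with running time $O(2^{c_0N})$, given $G$ of maximum degree at most $\Delta$ and $\beta\ge0$, distinguishes $b^*(G)\ge\beta$ from $b^*(G)\le\beta-\rho N$.

## 3 Problem Formulation

### 3.1 Jaccard Clustering

The $k$-median problem asks for admissible $A_1,\dots,A_k$ minimizing $\sum_jp_j\min_id(A_i,Y_j)$. For a *cluster*, that is, a nonempty $C\subseteq[m]$, let
$$\mathcal E_C(A)=\frac{\sum_{j\in C}p_j\,d(A,Y_j)}{\sum_{j\in C}p_j},\qquad \delta_C=\min_{A\text{ admissible}}\mathcal E_C(A).$$
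We omit the subscript when $C=[m]$. The member $Z$ of the cluster nearest to a set $A$ satisfies
$$d(Z,A)\le\mathcal E_C(A),\qquad \mathcal E_C(Z)\le2\,\mathcal E_C(A).\tag{1}$$

The next two lemmas let us guess the size of a center and postpone admissibility.

**Lemma 2 (Sizes).** *In time $\mathrm{poly}(m/\varepsilon)\,l$, one can compute a set $\mathcal T\subset(0,|\Omega|]$ of $O(m^5/\varepsilon^2)$ numbers such that every cluster $C$ satisfies one of the following:*

* *some input $Y_j$ has $\mathcal E_C(Y_j)\le(1+2\varepsilon)\delta_C$;*
* *some measurable $A$ has $|A|\in\mathcal T$ and $\mathcal E_C(A)\le(1+\varepsilon)\delta_C$.*

**Lemma 3 (Rounding).** *Let $B$ consist of whole cells and part of at most one further cell. In linear time, one can compute at most two admissible sets, the roundings of $B$, such that for every cluster $C$ one of them has cost at most $\mathcal E_C(B)$.*

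### 3.2 An Equivalent Linearized Problem

For the Jaccard index, the linearized loss of Mohri and Zhong (2026) is
$$\ell^\lambda(A,Y)=\lambda|A\cup Y|-|A\cap Y|.$$
To add such losses over different inputs, we rescale them. For $t>0$ and $\lambda\in[0,1]$, define
$$\mathsf L_{t,\lambda}(A,Y)=1-\lambda+\frac{1+\lambda}{t+|Y|}\,\ell^\lambda(A,Y).$$

**Theorem 4.** *If $|A|=t$, then*
$$\mathsf L_{t,\lambda}(A,Y)=1+\lambda^2-(1+\lambda)^2\frac{|A\cap Y|}{t+|Y|}=d(A,Y)+\frac{(\lambda-J(A,Y))^2}{1+J(A,Y)}.$$

Minimizing $\mathcal E$ over sets of size $t$ is therefore equivalent to minimizing $\sum_jp_j\mathsf L_{t,\lambda_j}(A,Y_j)$ jointly over such sets and over $\boldsymbol\lambda\in[0,1]^m$.

## 4 The Cost-Sensitive Surrogate

### 4.1 Exact Decomposition over Labels

Fix $t$ and $\boldsymbol\lambda$. By Theorem 4, the surrogate cost of a set $A$ of size $t$ is a constant minus $\langle1_A,f_{t,\boldsymbol\lambda}\rangle$, where
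$$f_{t,\boldsymbol\lambda}=\sum_jp_j\frac{(1+\lambda_j)^2}{t+|Y_j|}\,1_{Y_j}.$$
For a function $f$ that is constant on cells, sort the cells by decreasing value, breaking ties in a fixed order. Let $\mathrm{Top}_t(f)$ be the initial segment of measure $t$. It maximizes $\langle1_B,f\rangle$ over sets $B$ of size $t$, so one sort minimizes the surrogate.

### 4.2 Theoretical Guarantees

**Corollary 5.** *If $|A|=|B|=t$ and $\boldsymbol\lambda\in[0,1]^m$, then*
$$\mathcal E(B)-\mathcal E(A)\le\langle1_A-1_B,f_{t,\boldsymbol\lambda}\rangle+\sum_jp_j\big(\lambda_j-J(A,Y_j)\big)^2 .$$

For $B=\mathrm{Top}_t(f_{t,\boldsymbol\lambda})$, the first term is nonpositive. The next theorem controls the second.

**Theorem 6 (A small net of multipliers).** *Given $t>0$, $R\in(0,1]$ and an integer $K\ge1$, one can compute in time $8^K\mathrm{poly}(m,K)\,l$ a set $\Lambda(t,R,K)\subset[0,1]^m$ of size at most $(m+1)8^K$ with the following property. For every $A$ with $|A|=t$ and $\mathcal E(A)\le R$, some $\boldsymbol\lambda\in\Lambda(t,R,K)$ satisfies*
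$$\sum_jp_j\big(\lambda_j-J(A,Y_j)\big)^2\le\frac{800R^2}{K}.$$

When $k\ge2$, the clusters are unknown, so we cannot form their score functions. A few members of each cluster are enough.

**Theorem 7 (Sparse scores).** *Let $C$ be a cluster, let $|A|=t>0$, and let $s\ge1$ be an integer. There are $j_1,\dots,j_s\in C$, possibly repeated, such that $B=\mathrm{Top}_t(1_{Y_{j_1}}+\dots+1_{Y_{j_s}})$ satisfies*
$$\mathcal E_C(B)\le\big(1+\sqrt{8/s}\,\big)\,\mathcal E_C(A).$$

## 5 Algorithms for Jaccard Clustering

**Algorithm 1 (Median).**

1. Compute $R=\min_j\mathcal E(Y_j)$. If $R=0$, return a minimizing input.
2. Compute $\mathcal T$ and set $K=\lceil1600R/\varepsilon\rceil$.
3. For all $t\in\mathcal T$ and $\boldsymbol\lambda\in\Lambda(t,R,K)$, compute the roundings of $\mathrm{Top}_t(f_{t,\boldsymbol\lambda})$.
4. Return the best among these sets and the inputs.

**Theorem 8.** *Algorithm 1 deterministically returns a $(1+2\varepsilon)$-approximate median in time $2^{O(\delta/\varepsilon)}\mathrm{poly}(m/\varepsilon)\tilde O(l)$, where $\delta\le1$ is the optimal cost. A $(1+\varepsilon)$-approximate median can also be found, with probability at least $2/3$, in time $\tilde O(ml)+2^{O(1/\varepsilon)}\tilde O(l)$.*

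**Algorithm 2 ($k$-Median).**

1. Replace the inputs by the coreset of Theorem 1, and normalize its weights.
2. Compute $\mathcal T$ for the coreset and set $s=\lceil8/\varepsilon^2\rceil$.
3. List the coreset members and the roundings of $\mathrm{Top}_t(1_{Y_{j_1}}+\dots+1_{Y_{j_s}})$, for all $t\in\mathcal T$ and all $s$-tuples of coreset members.
4. Return the $k$-tuple from this list with the least cost on the coreset.

**Theorem 9.** *With probability at least $2/3$, Algorithm 2 returns a $(1+O(\varepsilon))$-approximate $k$-median solution, in time*
$$\tilde O(mkl)+2^{O(k\varepsilon^{-2}\log(k/\varepsilon))}\,\tilde O(l).$$

Dividing $\varepsilon$ by a constant gives the factor $1+\varepsilon$ within the same time bounds.

## 6 Lower Bounds

Both lower bounds hold for sets with equal weights, and apply to randomized algorithms.

**Theorem 10.** *Assume Gap-ETH. There is $c>0$ such that no algorithm computes a $(1+\varepsilon)$-approximate Jaccard median in time $2^{c/\varepsilon}(ml)^{O(1)}$.*

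**Theorem 11.** *Assume Gap-ETH. There are $c,\varepsilon_0>0$ such that no algorithm computes a $(1+\varepsilon)$-approximate Jaccard $k$-median solution in time $2^{ck/\varepsilon^2}(ml)^{O(1)}$. This holds even for algorithms restricted to any one fixed $k\ge2$, or to any one fixed $\varepsilon\le\varepsilon_0$.*

The proof of Theorem 11 gives the same bound for $k$-median under the Hamming distance.

## 7 Conclusion

Linearizing each Jaccard ratio separately reduces the search for a center to a search for multipliers, followed by a sort. Under Gap-ETH, this gives the optimal exponent $\Theta(1/\varepsilon)$ for one center. For $k\ge2$, the exponent is $k/\varepsilon^2$ up to a factor $\log(k/\varepsilon)$, which we have not removed. We have not optimized the constants in the exponents.

## Appendix A. Related Work

**Jaccard centers.** The closest earlier result is the scheme of Chierichetti et al. (2010), which treats small and large optimal costs by separate algorithms. The observation behind Lemma 3, that coordinates of a median can be moved to input values, goes back to Späth (1981). Bury and Schwiegelshohn (2017) study the different problem of minimizing the maximum distance. Zhang (2026) studies the dimension of convex surrogates for the Jaccard loss.

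**Clustering.** Sampling gives approximation schemes for Euclidean and Hamming clustering (Kumar et al., 2010; Ackermann et al., 2010; Fomin et al., 2020). For the Jaccard metric, Jiang et al. (2025) obtain fast constant-factor approximations. Carmel and Krauthgamer (2025) construct coresets by uniform sampling and apply them to $k$-median in $\ell_1$ and related metrics, including Jaccard. Their sample size grows with the dimension. In the set version, Theorem 1 followed by exhaustive search over unions of Venn regions already gives a scheme whose polynomial degree is independent of $k$ and $\varepsilon$, but with doubly exponential dependence on these parameters.

**Techniques.** Linearizing a ratio is due to Dinkelbach (1967). We take its label-wise cost-sensitive form, and the search over the multiplier, from Mohri and Zhong (2026). We do not use their consistency bounds. Auxiliary variables for sums of ratios appear in Shen and Yu (2018). Dembczyński et al. (2011) fix the size of a prediction and sort labels for the $F$-measure, which is then exactly linear.

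Theorem 6 enumerates a leading singular subspace, in the manner of Frieze and Kannan (1999) and Arora et al. (2010). Theorem 7 uses Maurey's empirical method (Pisier, 1981). Feige (2014) reduced Max-Cut to Hamming 2-median through the $\ell_1$ norm of signed sums, and Theorem 11 develops that connection quantitatively.

## Appendix B. Deferred Proofs for Section 3

### B.1 Proof of Lemma 2

For every input $Z$ and indices $i,j$, let $\gamma=p_j\,d(Z,Y_j)/(2mp_i)$. Put into $\mathcal T$ all numbers $|Z|(1+\varepsilon\gamma)^z\le|\Omega|$ with $z$ an integer and $|z|\le4m^2/\varepsilon^2+1$.

Fix $C$. If $\delta_C=0$, any member is optimal. If $\delta_C>1-\varepsilon$, any member has cost at most $1\le(1+2\varepsilon)\delta_C$.

Otherwise, let $A^*$ be an optimal center and $Z$ its nearest member. By (1), $\delta_C\le\mathcal E_C(Z)\le2\delta_C$. Choose $j\in C$ maximizing $p_jd(Z,Y_j)$ and $i\in C$ maximizing $p_i$. Comparing the two sums in $\mathcal E_C(Z)$ with their largest terms gives $2\gamma\le\mathcal E_C(Z)\le2m^2\gamma$. Hence
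$$\delta_C/(2m^2)\le\gamma\le\delta_C .$$

Since $J(A^*,Z)\ge1-\delta_C$, we have
$$\big|\ln(|A^*|/|Z|)\big|\le-\ln(1-\delta_C)\le\delta_C/\varepsilon.$$
Also $\ln(1+\varepsilon\gamma)\ge\varepsilon\gamma/2$. Thus $\mathcal T$ contains some $t$ with $|A^*|/(1+\varepsilon\gamma)\le t\le|A^*|$. Any $A\subseteq A^*$ of measure $t$ has $d(A,A^*)\le\varepsilon\gamma\le\varepsilon\delta_C$. The triangle inequality gives $\mathcal E_C(A)\le(1+\varepsilon)\delta_C$. ∎

### B.2 Proof of Lemma 3

In the set version, let $\theta$ be the included length of the partial cell. If this cell lies in $Y_j$, then $J(B,Y_j)$ is affine in $\theta$. Otherwise it has the form $I/(U+\theta)$ with $I\ge0$ and $U>0$. So $\mathcal E_C(B)$ is concave in $\theta$, and one of $\theta=0,1$ is at least as good.

In the vector version, replace the part of $B$ on each of the $l$ intervals by the initial segment of the same length. This preserves $|B|$ and does not decrease any $|B\cap Y_j|$, so no distance increases. ∎

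### B.3 Proof of Theorem 4

Write $J=J(A,Y)$ and $u=|A\cap Y|/(t+|Y|)$. Then $|A\cup Y|/(t+|Y|)=1-u$, so
$$\mathsf L_{t,\lambda}(A,Y)=1-\lambda+(1+\lambda)\big(\lambda-(1+\lambda)u\big)=1+\lambda^2-(1+\lambda)^2u .$$
Since $J=u/(1-u)$, we have $u=J/(1+J)$. Subtracting $d=1-J$ leaves
$$J+\lambda^2-\frac{(1+\lambda)^2J}{1+J}=\frac{(J-\lambda)^2}{1+J}.\qquad∎$$

## Appendix C. Deferred Proofs for Section 4

### C.1 Proof of Corollary 5

Let $\mathsf L(\cdot)=\sum_jp_j\mathsf L_{t,\lambda_j}(\cdot,Y_j)$. Theorem 4 gives
$$\mathcal E(B)\le\mathsf L(B)=\mathsf L(A)+\langle1_A-1_B,f_{t,\boldsymbol\lambda}\rangle,$$
and also $\mathsf L(A)\le\mathcal E(A)+\sum_jp_j(\lambda_j-J(A,Y_j))^2$. ∎

### C.2 Proof of Theorem 6

Fix $A$ with $|A|=t$ and $\mathcal E(A)\le R$.

**A reference set.** Some $Z\in\{\emptyset,Y_1,\dots,Y_m\}$ satisfies $|A\triangle Z|\le2Rt$. If $R\ge1/2$, take $Z=\emptyset$. Otherwise take the input nearest to $A$. By (1), it satisfies $|A\triangle Z|\le R(t+|A\triangle Z|)$, which gives the claim. Consequently,
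$$\sum_jp_j\frac{|Y_j\triangle Z|}{t+|Y_j|}\le\sum_jp_j\,d(A,Y_j)+\frac{|A\triangle Z|}{t}\le3R.\tag{2}$$

**An ellipsoid.** Equip $\mathbb R^m$ with the norm $\|v\|_p^2=\sum_jp_jv_j^2$. Put
$$u_j=\frac{|A\cap Y_j|}{t+|Y_j|},\qquad u^Z_j=\frac{|Z\cap Y_j|}{t+|Y_j|}.$$
Define a linear map $M\colon\mathbb R\oplus L^2(\Omega)\to\mathbb R^m$ by
$$M(\alpha,g)_j=\frac{-2Rt\,\alpha+\sqrt{2Rt}\,\langle g,1_{Y_j}-1_Z\rangle}{t+|Y_j|}.$$
The identity
$$|A\cap Y_j|=|Z\cap Y_j|-|Z\setminus A|+\langle1_A-1_Z,\,1_{Y_j}-1_Z\rangle$$
shows that $u=u^Z+Mx$, where
$$x=\Big(\frac{|Z\setminus A|}{2Rt},\ \frac{1_A-1_Z}{\sqrt{2Rt}}\Big),\qquad\|x\|^2\le2 .$$
By (2), the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $M$ satisfy
$$\sum_i\sigma_i^2=\sum_jp_j\frac{4R^2t^2+2Rt\,|Y_j\triangle Z|}{(t+|Y_j|)^2}\le4R^2+6R^2=10R^2 .$$

**The net.** Let $e_i$ and $v_i$ be the left and right singular vectors. Terms beyond the rank of $M$ are read as zero. Then $Mx=\sum_ic_ie_i$ with $c_i=\sigma_i\langle x,v_i\rangle$. The Cauchy–Schwarz and Bessel inequalities give
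$$\sum_i|c_i|\le\sqrt{20}\,R<5R,\qquad\sum_{i>K}c_i^2\le2\sigma_{K+1}^2\le\frac{20R^2}{K}.$$
Round $c_1,\dots,c_K$ toward zero to multiples of $5R/K$. This adds squared error at most $25R^2/K$. So $\|\hat u-u\|_p^2\le45R^2/K$ for some point of the form
$$\hat u=u^Z+\frac{5R}{K}\sum_{i\le K}z_ie_i,\qquad z\in\mathbb Z^K,\quad\|z\|_1\le K.\tag{3}$$
For each $Z$ there are at most $2^K\binom{2K}{K}\le8^K$ such points, and they do not depend on $A$.

Form $\Lambda$ from all points (3), over all $Z$, by clipping each coordinate to $[0,1/2]$ and applying $\varphi(v)=v/(1-v)$. We have $u_j\in[0,1/2]$ and $\varphi(u_j)=J(A,Y_j)$, and $\varphi$ is $4$-Lipschitz on this interval. The squared error is therefore at most $720R^2/K$.

The vectors $e_i$ are eigenvectors of the $m\times m$ matrix $MM^*$. The slack in the constants $5$ and $800$ allows them to be computed approximately. ∎

### C.3 Proof of Theorem 7

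After renormalizing the weights, we may assume $C=[m]$. Set $\lambda_j=J(A,Y_j)$. Define a probability vector $q$, with normalizing constant $\kappa$, by
$$\kappa q_j=p_j\frac{(1+\lambda_j)^2}{t+|Y_j|}.$$
Let $f=\sum_jq_j1_{Y_j}$ and $V=\sum_jq_j|A\triangle Y_j|$. Since $|A\triangle Y_j|/(t+|Y_j|)=(1-\lambda_j)/(1+\lambda_j)$,
$$\kappa V=\sum_jp_j(1-\lambda_j^2)\le2\,\mathcal E(A).\tag{4}$$

Draw $j_1,\dots,j_s$ independently from $q$. Let $\hat f=\frac1s\sum_i1_{Y_{j_i}}$ and $B=\mathrm{Top}_t(\hat f)$. The mean minimizes expected squared distance, so
$$\mathbb E\|\hat f-f\|_2^2=\frac1s\sum_jq_j\|1_{Y_j}-f\|_2^2\le\frac Vs.$$
By convexity, $\mathbb E\|\hat f-1_A\|_1\le V$.

The choice of $B$ gives $\langle1_A-1_B,\hat f\rangle\le0$. Since $|A|=|B|$,
$$|A\triangle B|=2\langle1_A-1_B,1_A\rangle\le2\langle1_A-1_B,1_A-\hat f\rangle\le2\|1_A-\hat f\|_1,$$
and hence $\mathbb E|A\triangle B|\le2V$. Corollary 5 now gives
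$$\mathcal E(B)-\mathcal E(A)\le\kappa\langle1_A-1_B,f-\hat f\rangle\le\kappa\,|A\triangle B|^{1/2}\|f-\hat f\|_2 .$$
By Cauchy–Schwarz and (4), the right side has expectation at most $\kappa\sqrt{2V}\sqrt{V/s}\le\sqrt{8/s}\,\mathcal E(A)$. Some outcome is no larger than this expectation. ∎

## Appendix D. Deferred Proofs for Section 5

### D.1 Proof of Theorem 8

By (1), $R\le2\delta$. If $R\le(1+2\varepsilon)\delta$, an input is good enough. Otherwise Lemma 2 gives $A$ with $t=|A|\in\mathcal T$ and $\mathcal E(A)\le(1+\varepsilon)\delta\le R$.

Take $\boldsymbol\lambda$ from Theorem 6 and $B=\mathrm{Top}_t(f_{t,\boldsymbol\lambda})$. By Corollary 5,
$$\mathcal E(B)\le\mathcal E(A)+\frac{800R^2}{K}\le\mathcal E(A)+\frac{\varepsilon R}{2}\le(1+2\varepsilon)\delta .$$
By Lemma 3, one rounding of $B$ is no worse.

There are $8^K\mathrm{poly}(m/\varepsilon)$ candidates, with $K=O(1+\delta/\varepsilon)$. Each takes time $\mathrm{poly}(m)\tilde O(l)$ to construct and evaluate.

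For the second claim, first apply Theorem 1 with $k=1$. This reduces $m$ to $\mathrm{poly}(1/\varepsilon)$ and loses a factor $(1+\varepsilon)/(1-\varepsilon)$. Then rescale $\varepsilon$. ∎

### D.2 Proof of Theorem 9

Each inner product takes time $O(l)$. So the coreset, of size $m'=\mathrm{poly}(k/\varepsilon)$, is found in time $\tilde O(mkl)$.

Consider the clusters of an optimal solution on the coreset. By Lemma 2, Theorem 7 and Lemma 3, the list contains, for each such cluster $C$, an admissible set of cost at most $(1+\varepsilon)^2\delta_C$. The best $k$-tuple is therefore a $(1+\varepsilon)^2$-approximation on the coreset. By Theorem 1, it is a $(1+\varepsilon)^3/(1-\varepsilon)$-approximation on the original instance.

The list has size $O((m')^{s+5}/\varepsilon^2)=2^{O(\varepsilon^{-2}\log(k/\varepsilon))}$. Enumerating its $k$-tuples gives the stated running time. ∎

## Appendix E. Deferred Proofs for Section 6

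Both reductions use only the optimal value. For binary inputs, this value is the same in the two versions: fix the clusters and apply the concavity argument of Lemma 3 to one label at a time. We therefore consider set centers.

Let $\Delta$ and $\rho$ be as in (GC), and put $Q=2\Delta$.

### E.1 Two Probabilistic Lemmas

**Lemma 12.** *Fix $r\ge2$. Let either $\Sigma=\{-1,0,1\}$ and $\eta=1$, or $\Sigma=\{\pm1\}$ and $\eta$ be a fixed power of $1/2$. Given a graph on $n$ vertices of maximum degree at most $\Delta$, one can construct in polynomial time a partition of its edges into $Q$ matchings and a multiset $\Xi\subseteq\Sigma^n$, whose size depends only on $n$. A uniform $\xi\in\Xi$ is distributed as follows.*

*Choose one of the $Q$ matchings uniformly, and call its edges and unmatched vertices the groups. Given this choice:*

* *the restrictions of $\xi$ to the groups are $r$-wise independent;*
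* *each $\xi_i$ is uniform on $\Sigma$;*
* *on a matched edge $ij$, we have $\mathbb P[\xi_i=a,\xi_j=a']=(1-\eta aa')/|\Sigma|^2$.*

*Proof.* Greedy edge coloring gives the matchings, some of which may be empty. The law on an edge has uniform marginals because the elements of $\Sigma$ sum to zero.

All required probabilities are multiples of $1/9$ in the first case and of $\eta/4$ in the second. Take a finite field $\mathbb F$ with $n\le|\mathbb F|=O(n)$ whose size is divisible by $9$ or by $4/\eta$, respectively. The values of a uniform polynomial of degree less than $r$ at distinct points are uniform and $r$-wise independent (Joffe, 1974). Give each group its own point, and map the value there to the required law. Listing all matchings and polynomials gives $|\Xi|=Q|\mathbb F|^r$. ∎

**Lemma 13.** *For every $\theta>0$ there is $r\ge2$ with the following property. If $X$ is a sum of $r$-wise independent centered variables bounded by $2$ in absolute value, and $\sigma^2=\mathrm{Var}X\ge r$, then $\big|\mathbb E|X|-\sigma\sqrt{2/\pi}\big|\le\theta\sigma$.*

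*Proof.* Otherwise there is a sequence of counterexamples with $r\to\infty$, and hence $\sigma\to\infty$. Each fixed moment of $X/\sigma$ eventually equals that of the corresponding fully independent sum. The latter converges to the standard Gaussian moment, since the summands are bounded. By the method of moments, $X/\sigma$ converges in distribution to a standard Gaussian. Its second moment is one, so uniform integrability gives $\mathbb E|X|/\sigma\to\sqrt{2/\pi}$, a contradiction. ∎

### E.2 Proof of Theorem 10

**The instance.** Apply Lemma 12 to $G$ with $\Sigma=\{-1,0,1\}$ and $r=4$. The labels are $[N]\times\Sigma$ together with a set $O$ of $N$ further labels. The inputs are
$$Y_\xi=O\cup\{(i,\xi_i):i\in[N]\},\qquad\xi\in\Xi .$$

**The cost of a center.** Adding a label of $O$ to a center increases every similarity. So it suffices to consider $A=O\cup\bigcup_i(\{i\}\times A_i)$ with $A_i\subseteq\Sigma$. Define
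$$a=\sum_i|A_i|,\qquad\nu=\#\{i:|A_i|\in\{1,2\}\},\qquad x_i=\sum_{z\in A_i}z\in\{-1,0,1\},$$
and let $S=\#\{i:\xi_i\in A_i\}$. Given any matching, $S$ has mean $a/3$. Moreover,
$$\frac{|A\cap Y_\xi|}{|A|+|Y_\xi|}=\frac{N+S}{3N+a}=\frac13+w,\qquad w=\frac{S-a/3}{3N+a}.$$
Expanding $\varphi(v)=v/(1-v)$ at $1/3$, on the interval $[0,1/2]$, gives
$$J(A,Y_\xi)=\tfrac12+\tfrac94w+\tfrac{27}8w^2+O(|w|^3).$$
Four-wise independence gives $\mathbb E(S-a/3)^4=O(N^2)$. Thus $\mathbb E|w|^3=O(N^{-3/2})$, uniformly in $A$.

The indicator of $\xi_i\in A_i$ has variance $2/9$ if $|A_i|\in\{1,2\}$, and zero otherwise. Two such indicators have covariance $-x_ix_j/(9Q)$ if $ij\in E$, and zero otherwise. Hence $\mathrm{Var}\,S=\frac29(\nu+b(x)/Q)$, and
$$\mathcal E(A)=\frac12-\frac34\cdot\frac{\nu+b(x)/Q}{(3N+a)^2}+O(N^{-3/2}).$$

**The optimum.** Write $b^*=b^*(G)$. Since $b$ is multilinear, $b(x)\le b^*$. Also $a\ge\nu$ and $0\le b^*/Q\le|E|/Q\le N/2$. Therefore
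$$\frac{\nu+b(x)/Q}{(3N+a)^2}\le\frac{\nu+b^*/Q}{(3N+\nu)^2}\le\frac{N+b^*/Q}{16N^2}.$$
The last step holds because the derivative in $\nu$ has the sign of $3N-\nu-2b^*/Q$, which is positive for $\nu\le N$. Equality is attained by $A_i=\{x_i\}$ for a maximum cut $x$. So
$$\delta=\frac12-\frac{3}{64N}-\frac{3\,b^*}{64QN^2}+O(N^{-3/2}).$$

The two cases of (GC) differ in $\delta$ by at least $3\rho/(64QN)-O(N^{-3/2})$. For large $N$, an approximation with $\varepsilon=\rho/(32QN)$ distinguishes them. The instance has size $\mathrm{poly}(N)$, so a small enough $c$ contradicts (GC). ∎

### E.3 Proof of Theorem 11

Fix a power $\eta$ of $1/2$ with $\eta\le\rho/(48Q(\Delta+1))$. Take $r$ from Lemma 13 with $\theta=\eta^2/2$. Below, $n_0$ is a large constant depending only on $\Delta$ and $\rho$.

**Step 1: distributing the graph over $k$ bins.** Replace each edge of $G$ by a path of length three. The new graph $G'$ has $N'=N+2|E|\le(\Delta+1)N$ vertices. Optimizing the two inner vertices of each path gives $b^*(G')=b^*(G)+2|E|$.

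The edges of $G'$ fall into two families. The first consists of vertex-disjoint stars around the original vertices. The second consists of the vertex-disjoint middle edges of the paths.

Put $h=\lfloor k/2\rfloor$, and suppose that the integer $n$ satisfies
$$n\ge n_0,\qquad2N'\le hn\le3N'.\tag{5}$$
Pack the stars into $h$ *left bins*, each with room for $n$ vertices. Pack the middle edges and the original vertices into $h$ *right bins* of the same capacity. Greedy packing succeeds because each item has size at most $n/2$ and the total size is at most $hn/2$. Add $hn-N'$ isolated vertices and use them to fill the bins on both sides. If $k$ is odd, add one empty bin.

Every vertex now lies in one left bin and one right bin. Every edge is assigned to exactly one bin, namely the one into which it was packed.

For each nonempty bin $u$, apply Lemma 12 with $\Sigma=\{\pm1\}$ to its vertices and assigned edges. This gives multisets $\Xi_u$ of a common size $D$. Regard their elements as distinct labels. For the empty bin, let $\Xi_u$ be any $D$ new labels.

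**Step 2: a Hamming instance.** Give each bin a *tag* $T_u$ of $8D$ new labels. The inputs are of two kinds.

* *Anchors:* for each bin $u$, take $8n$ copies of $T_u$ and $8n$ copies of $T_u\cup\Xi_u$.
* *Vertex sets:* for each vertex $i$, lying in bins $u$ and $v$, and each $\tau\in\{\pm1\}$, take
$$X_i^\tau=T_u\cup T_v\cup\{\xi\in\Xi_u\cup\Xi_v:\xi_i=\tau\}.$$

Let $H^*$ be the least total Hamming distance from the inputs to $k$ centers. Call a center $A$ *canonical for $u$* if $T_u\subseteq A\subseteq T_u\cup\Xi_u$.

**Step 3: some optimal solution has a canonical center for every bin.** Take an optimal solution. Replace each center by the set of labels lying in a strict majority of its cluster, which preserves optimality. Each resulting center has three properties:

* it contains each tag entirely or not at all;
* it contains at most three tags, since every input has at most two;
* it meets $\Xi_u$ only if it contains $T_u$.

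In particular, a center whose only tag is $T_u$ is canonical for $u$.

Suppose that $z\ge1$ bins have no canonical center. Keep one canonical center for each other bin, and replace the remaining $z$ centers by the tags of these $z$ bins. Afterwards, every anchor pays at most $D$ and every vertex set pays at most $10D$.

The $16n$ anchors of each of the $z$ bins previously paid at least $8D$ each. Together they save at least $112nDz$.

An input can pay more only if its center was removed and shared a tag with it. Indeed, without a shared tag, an anchor paid at least $8D$ and a vertex set at least $16D$. Each tag belongs to $16n$ anchors and at most $2n$ vertex sets. The total increase is thus at most
$$3z\,(16n\cdot D+2n\cdot10D)=108nDz.$$
This is less than the saving, which contradicts optimality.

**Step 4: the optimal value.** Describe the canonical center of $u$ by $c_u\colon\Xi_u\to\{\pm1\}$, with value $+1$ on the labels it contains. The anchors of $u$ use this center and pay $8nD$ in total.

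Let vertex $i$ lie in bins $u$ and $v$. The set $X_i^\tau$ is at distance at least $24D$ from the centers of all other bins. It contains exactly half of $\Xi_v$, so its distance to the center of $u$ is
$$9D-\tfrac D2\,\tau\,\mathbb E_{\xi\in\Xi_u}[\xi_i\,c_u(\xi)].$$
The same formula holds for $v$.

Let $y_i\in\{-1,0,1\}$ be the sum of the signs $\tau$ for which $X_i^\tau$ is assigned to its left bin. The corresponding sum for its right bin is $-y_i$. Optimizing each $c_u$ and then the assignment gives
$$H^*=D\big(8kn+18hn-\tfrac12W\big),\qquad W=\max_y\sum_u\mathbb E_{\xi\in\Xi_u}\Big|\sum_{i\in u}y_i\xi_i\Big|.$$
By convexity, the maximum is attained at a vector $y$ with entries $\pm1$.

Fix such a $y$, a nonempty bin $u$, and one of its matchings $\mu$. Let $b_\mu(y)=-\sum_{ij\in\mu}y_iy_j$, so that $|b_\mu(y)|\le n/2$. Given $\mu$, the sum $\sum_{i\in u}y_i\xi_i$ has variance $n+2\eta b_\mu(y)$, which lies in $[n/2,3n/2]$.

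Apply Lemma 13 and the bound $|\sqrt{1+x}-1-x/2|\le x^2$ for $|x|\le1/2$. The conditional expected absolute value of the sum is
$$\sqrt{2n/\pi}\,\Big(1+\frac{\eta\,b_\mu(y)}{n}\pm2\eta^2\Big),$$
where $\pm$ denotes an error of at most the stated size. Averaging over matchings, summing over the $2h$ nonempty bins and maximizing over $y$ gives
$$W=\sqrt{2n/\pi}\,\Big(2h+\frac{\eta\,b^*(G')}{Qn}\pm4h\eta^2\Big).$$

In the two cases of (GC), the values of $b^*(G')$ differ by at least $\rho N\ge\rho hn/(3(\Delta+1))$. By the choice of $\eta$, the resulting ranges of $W$ are separated by at least $8h\eta^2\sqrt{2n/\pi}$. Since $k\le3h$, we have $8kn+18hn\le42hn$. The two ranges of $H^*$ are therefore separated by a factor of at least
$$1+\frac{\eta^2}{14\sqrt n}.\tag{6}$$

**Step 5: passing to the Jaccard distance.** The instance has $l_0=9kD$ labels. Add $nl_0$ new labels to every input, which leaves $H^*$ unchanged. For any center $A$ and input $Y$, we now have $nl_0\le|A\cup Y|\le(n+1)l_0$. The optimal total Jaccard distance, multiplied by $nl_0$, thus lies between $H^*/(1+1/n)$ and $H^*$.

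Put $c_1=\eta^2/30$. If $n_0$ is large enough and $\varepsilon\le c_1/\sqrt n$, then $(1+\varepsilon)(1+1/n)$ is smaller than (6). A $(1+\varepsilon)$-approximation therefore distinguishes the two cases of (GC).

**Step 6: parameters.** For fixed $k\ge2$, take $n=\lceil2N'/h\rceil$ and $\varepsilon=c_1/\lceil\sqrt n\,\rceil$. For fixed $\varepsilon\le\varepsilon_0:=c_1/\sqrt{n_0}$, take $n=\lfloor(c_1/\varepsilon)^2\rfloor$ and $k=2\lceil2N'/n\rceil$.

In both cases, (5) holds for large $N$ and the instance has size $\mathrm{poly}(N)$. Moreover, $k/\varepsilon^2=O(hn)=O(N)$, with a constant depending only on $\Delta$ and $\rho$. A small enough $c$ therefore contradicts (GC). ∎
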